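# Optimal Space for Estimating the Sorted Frequencies of a Turnstile Stream

Claude

*Autonomous unpublished manuscript*

## Abstract

Shannon entropy and the frequency moments are summaries of one object, the sorted list of absolute frequencies of a data stream. We determine the space needed to estimate the list itself. Consider a turnstile stream of dimension $D$ with polynomially bounded integer entries, and fix $0<\alpha<2$. The goal is to recover the sorted $\alpha$-th powers of the absolute frequencies with relative $\ell_1$ error $\epsilon$ and success probability $2/3$. For $D^{-1/30}\le\epsilon\le\epsilon_0(\alpha)$, the optimal one-pass space is $\Theta(K_\alpha(\epsilon)\log^2D)$ bits, where $K_\alpha(\epsilon)$ equals $\epsilon^{-2}$ for $\alpha<1$, $\epsilon^{-2}\log(1/\epsilon)$ for $\alpha=1$, and $\epsilon^{-1-\alpha}$ for $\alpha>1$. The upper bound is a linear sketch that allows **negative entries** and needs no random oracle. The lower bound holds even for **nonnegative** streams. We also show that, at fixed small accuracy, estimating the quantiles of the surprisal (whose mean is the entropy) takes $\Theta(\log D\log\log D)$ bits.

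## 1 Introduction

Li and Zhang [13] estimate the Shannon entropy of a signed stream from two stable random projections generated from the same random numbers. Their purpose is to detect changes in the distribution of network traffic, with entropy as a one-number description of that distribution. This suggests a larger question. How much memory is needed to recover the distribution itself, apart from the names of the items?

### 1.1 Data Streams and Sorted Frequencies

In the **turnstile model**, a vector $A\in\mathbb Z^D$ starts at zero and receives updates $A[i_t]\leftarrow A[i_t]+I_t$. Throughout, the entries stay bounded in absolute value by a power of two $M=D^{O(1)}$. *Space* is the number of bits kept between updates.

Write $a_i=|A[i]|$ for the final absolute frequencies and $A^*_1\ge\dots\ge A^*_D$ for their sorted list. Let

$$F_{(\alpha)}=\sum_i a_i^\alpha,\qquad N_A(v)=\#\{i:a_i>v\}.$$

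We measure the error of an estimate $B$ by

$$d_\alpha(A,B)=\sum_{i}\big|(A_i^*)^\alpha-(B_i^*)^\alpha\big|=\int_0^\infty|N_A(v)-N_B(v)|\,\alpha v^{\alpha-1}dv. \tag{1}$$

The guarantee $d_\alpha(A,B)\le\epsilon F_{(\alpha)}$ determines the distribution $a_i^\alpha/F_{(\alpha)}$, up to relabeling, within $O(\epsilon)$ in total variation.

### 1.2 Network Measurement

In networking, $N_A$ is the *flow size distribution* [12]. The central case is $\alpha=1$. One successful estimate $B$ then gives every function of $(a_i)$ that is symmetric and 1-Lipschitz in $\ell_1$, with error at most $\epsilon F_{(1)}$. Examples are the traffic in the $r$ largest flows for every $r$, all normalized symmetric norms, and the distance to the nearest Zipf law. The function can be chosen after the stream has passed.

### 1.3 From Correlated Projections to Their Layers

A symmetric stable variable is a sum of independent Poisson layers, in which jumps of rate about $\lambda$ have size about $\lambda^{-1/\alpha}$. Reweighting the same layers is therefore one way to produce correlated projections for all $\alpha$. Our sketch stores the layers separately, and the estimator reads each one at the resolution for which it is informative.

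### 1.4 Our Results

Define

$$K_\alpha(\epsilon)=\begin{cases}\epsilon^{-2},&0<\alpha<1,\\ \epsilon^{-2}\log(1/\epsilon),&\alpha=1,\\ \epsilon^{-1-\alpha},&1<\alpha<2.\end{cases}$$

**Theorem 1** *Fix $0<\alpha<2$.*

*(a) For $0<\epsilon\le1/2$, there is a linear sketch with $O(K_\alpha(\epsilon)\log D)$ counters that, for every signed stream, returns $B$ with $d_\alpha(A,B)\le\epsilon F_{(\alpha)}$ with probability at least $2/3$. It uses $O(K_\alpha(\epsilon)\log^2D)$ bits, including its random seeds.*

*(b) There is $\epsilon_0=\epsilon_0(\alpha)>0$ such that, for $D^{-1/30}\le\epsilon\le\epsilon_0$, every one-pass algorithm with this guarantee uses $\Omega(K_\alpha(\epsilon)\log^2D)$ bits. This holds even if random bits are free, the stream has at most $2D$ updates, and all entries stay in $[0,D]$.*

The dependence on $\epsilon$ thus has a **phase transition at $\alpha=1$**, where the factor $\log(1/\epsilon)$ is necessary.

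A coarser description is much cheaper. For $A\ne0$, let $p_i=a_i/F_{(1)}$ and draw $i$ with probability $p_i$. The *surprisal* $\log(1/p_i)$ has mean equal to the Shannon entropy. Let $\Phi$ be its distribution function.

**Theorem 2** *Fix $0<\epsilon\le1/4$. Consider finding, with probability at least $2/3$, a function $\hat\Phi$ such that*

$$\Phi(y-\epsilon)-\epsilon\le\hat\Phi(y)\le\Phi(y+\epsilon)+\epsilon\quad\text{for all }y. \tag{2}$$

*This takes $\Theta(\log D\log\log D)$ bits in one pass. The upper bound allows signed streams, and the lower bound holds for nonnegative streams with entries in $[0,D]$.*

At fixed small accuracy there are therefore three levels: $\log D$ bits for the norm [11], $\log D\log\log D$ for the quantiles, and $\log^2D$ for the sorted vector.

### 1.5 Earlier Work

Sketches for single moments and for entropy have been studied extensively [7, 8, 11, 13]. The level-set method of Indyk and Woodruff [9], developed for symmetric norms in [3], approximates the significant parts of the sorted vector in $\mathrm{poly}(\epsilon^{-1}\log D)$ space. We know of no earlier tight bound for (1).

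The closest tight results are due to Chen, Indyk and Woodruff [5]. For insertion-only streams, they estimate the number of items of each frequency, with total error at most $\epsilon$ times the stream length. That loss permits ignoring all items of frequency well above $1/\epsilon$, even when they carry all the traffic. Learning a distribution up to relabeling from independent samples, a different model, is studied in [17].

Our counters are essentially the symmetric Poisson tower of Wang [18]; see also Pettie and Wang [16]. Those works estimate sums $\sum_if(A[i])$. Recovering a jump distribution from compound Poisson samples is called *decompounding* [4], and linearizing the logarithm of the empirical characteristic function is standard in that area [14]. The new parts of Theorem 1(a) are the use of a separate rate for each Fourier band and a variance bound that sums over all scales without a loss in $D$.

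The lower bound borrows geometrically weighted blocks from [11]. It also borrows the use of strong data processing from work on estimating correlations [6]. Theorem 2 modifies precision sampling [2, 10]. A sampler that reports the sampled index needs $\Omega(\log^2D)$ bits [10], so we recover only the sampled value.

### 1.6 Why Is $\alpha=1$ Critical?

The following is only a heuristic. Suppose every dyadic scale contributes equally to $F_{(\alpha)}$. To read entries of size $V$ with precision $h$, we must subsample until entries of size $h$ rarely collide. With $k$ counters, about $k(h/V)^\alpha$ entries of size $V$ survive. A window of width $h$ contains a fraction $h/V$ of them, and this fraction is estimated with variance about $(V/h)^{\alpha-1}/k$.

These variances add over dyadic $h\in[\epsilon V,V]$. The coarsest resolution dominates when $\alpha<1$, and the finest dominates when $\alpha>1$. At $\alpha=1$ all resolutions contribute equally.

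## 2 The Proposed Algorithm

Write $F=F_{(\alpha)}$ and $N=N_A$. The notation $\lesssim$ hides constants depending only on $\alpha$ and the exponent in $M=D^{O(1)}$. We assume $\epsilon\ge1/D$, since otherwise $A$ can be stored exactly.

Let $\eta\le1/4$ be a power of two that is a sufficiently small constant multiple of $\epsilon$. Set

$$k=\Big\lceil\eta^{-2}\sum_{t=0}^{\log_2(1/\eta)}2^{t(\alpha-1)}\Big\rceil=\Theta(K_\alpha(\epsilon)). \tag{3}$$

Note that $k\ge\max(\eta^{-2},\eta^{-1-\alpha})$. Let $h_{\max}$ be the least power of two above $DM^3/\eta$. Sums over $h$ and $V$ run over powers of two.

### 2.1 The Symmetric Poisson Law

The *rates* are the powers of two $\lambda\in[1/D,\,64h_{\max}^2]$. For each rate we maintain $2k$ counters

$$x_{\lambda,j}=\sum_iA[i]\,r_{i,\lambda,j},\qquad j=1,\dots,2k,$$

where $r_{i,\lambda,j}$ is the difference of two independent Poisson variables of mean $\lambda/2$. Until Section 3.4, all coefficients are independent. We call the counters with $j\le k$ *main* counters and the others *pilot* counters.

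A counter of rate $\lambda$ has characteristic function

$$\varphi_\lambda(\theta)=e^{-\lambda\psi(\theta)},\qquad \psi(\theta)=\sum_i(1-\cos\theta a_i).$$

Extend $N$ to an odd function on $\mathbb R$. With the convention $\mathcal Ff(\theta)=\int f(v)e^{\mathrm i\theta v}dv$, direct integration gives

$$\mathcal FN(\theta)=2\mathrm i\,\psi(\theta)/\theta. \tag{4}$$

### 2.2 The Estimator

Fix a smooth even function $\rho$, supported in $[-1,1]$ and equal to 1 on $[-1/2,1/2]$. Put $\chi(\theta)=\rho(\theta)-\rho(2\theta)$, which is supported in $1/4\le|\theta|\le1$. The *band* of $N$ at resolution $h$ is

$$b_h=\mathcal F^{-1}\big[2\mathrm i\,\chi(h\theta)\psi(\theta)/\theta\big].$$

1. **Choose the rates.** For each dyadic $h\in[\eta/2,h_{\max}]$, let $\lambda_h$ be the smallest rate at which at least $k/4$ pilot counters exceed $h$ in absolute value. If there is none, take the largest rate.

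2. **Estimate the bands.** Let $\hat\varphi_\lambda(\theta)=k^{-1}\sum_{j\le k}\cos(\theta x_{\lambda,j})$ and
$$\hat\psi_h(\theta)=-\lambda_h^{-1}\log\max\{\hat\varphi_{\lambda_h}(\theta),e^{-85}\}.$$
Define $\hat b_h$ by substituting $\hat\psi_h$ for $\psi$ in $b_h$.

3. **Add the bands.** For dyadic $V\in[1/2,M/2]$ and $v\in I_V=[V,2V)$, set
$$\hat N(v)=\sum_{\eta V\le h\le h_{\max}}\hat b_h(v).$$

4. **Round.** Output $B\in\{0,\dots,M\}^D$ minimizing $\|N_B-\hat N\|_*$, where
$$\|f\|_*=\sum_VV^{\alpha-1}\int_{I_V}|f(v)|\,dv.$$

For integer vectors, $N_A-N_B$ is constant on $(0,1)$. Hence

$$d_\alpha(A,B)\lesssim\|N-N_B\|_*\le2\|\hat N-N\|_*.$$

By Markov's inequality, the accuracy claim follows once we prove

$$\mathbb E\|\hat N-N\|_*\lesssim\eta F. \tag{5}$$

If $A=0$ the output is zero, so assume $A\neq0$. Then $F\ge1$.

## 3 Theoretical Analysis

### 3.1 The Choice of Rates

Define

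$$\Psi(h)=\sum_i\min(1,a_i^2/h^2),\qquad m(h)=h^\alpha\Psi(h).$$

Checking each coordinate separately gives

$$\sum_hm(h)\lesssim F,\qquad \Psi(V)\ge(h/V)^2\Psi(h)\ \ (h\le V),\qquad \psi(\theta)\le2\Psi(h)\ \ (|\theta|\le1/h). \tag{6}$$

The first bound sums two geometric series and uses $0<\alpha<2$.

Call $h$ *good* if $1/32\le\lambda_h\Psi(h)\le42$, and *bad* otherwise.

**Lemma 1** *A counter $x$ of rate $\lambda$ satisfies $\Pr(|x|>h)\le\lambda\Psi(h)$. Moreover, for an absolute constant $c>0$,*

$$\mathbb E\big[(\lambda_h^{-1}+\Psi(h))^2\,\mathbf 1\{h\text{ bad}\}\big]\lesssim\Psi(h)^2e^{-ck}.$$

**Proof.** With probability at least $1-\lambda\#\{i:a_i>h\}$, all coordinates with $a_i>h$ have coefficient zero. The remaining coordinates contribute mean zero and variance $\lambda\sum_{a_i\le h}a_i^2$. Chebyshev's inequality gives the first claim.

Since $1-(\sin y)/y\ge\min(1,y^2)/7$, averaging over $\theta\in[0,1/h]$ gives a $\theta$ in that interval with $\psi(\theta)\ge\Psi(h)/7$. Suppose $\lambda\Psi(h)\ge21$, and put $p=\Pr(|x|>h)$. Then

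$$e^{-3}\ge\mathbb E\cos\theta x\ge(1-p)/2-p,$$

so $p\ge0.3$. As $h_{\max}^{-2}\le\Psi(h)\le D$, some rate has $21\le\lambda\Psi(h)\le42$. Hoeffding's inequality at that rate gives $\Pr(\lambda_h\Psi(h)>42)\le e^{-ck}$.

If $\ell=\lambda\Psi(h)<1/32$, the first claim gives $\Pr(\lambda_h=\lambda)\le2^k\ell^{k/4}=(16\ell)^{k/4}$. Since $k\ge16$, the sum of $\ell^{-2}(16\ell)^{k/4}$ over these rates is $O(2^{-k/4})$. $\square$

### 3.2 Bias and Variance

**Lemma 2** *Define $\tilde N$ as in Step 3, using the exact bands $b_h$. Then $\|\tilde N-N\|_*\lesssim\eta F$.*

**Proof.** Let $\kappa=\mathcal F^{-1}\rho$ and $\kappa_h(u)=\kappa(u/h)/h$. The function $\kappa$ is a Schwartz function with integral 1. By (4), the bands telescope on $I_V$ to

$$\tilde N=N*\kappa_{\eta V}-N*\kappa_{2h_{\max}}.$$

The last term is uniformly $O(DM/h_{\max})$, so its contribution to the norm is $O(\eta)$.

Put $h=\eta V$. The function $N$ is the sum over $a=a_i$ of $f_a(v)=\operatorname{sgn}(v)\mathbf 1\{|v|<a\}$. If $a>V/2$, we use $\int|f_a-f_a*\kappa_h|\lesssim h$, which holds because $f_a$ has total variation 4. If $a\le V/2$, then $f_a$ vanishes on $I_V$, and for $v\in I_V$,

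$$|f_a*\kappa_h(v)|\le\int_0^a|\kappa_h(v-u)-\kappa_h(v+u)|\,du\le a^2\sup_{|w|\ge V/2}|\kappa_h'(w)|\lesssim\frac{a^2h}{V^3}.$$

Thus $\int_{I_V}|N-N*\kappa_h|\lesssim h\Psi(V)$. Multiplying by $V^{\alpha-1}$ gives $O(\eta\,m(V))$, and (6) finishes the proof. $\square$

Next we separate the linear part of the error. For good $h$, with $\lambda=\lambda_h$, let

$$U_h=-\mathcal F^{-1}\left[\frac{2\mathrm i\,\chi(h\theta)}{\theta}\cdot\frac{\hat\varphi_\lambda(\theta)-\varphi_\lambda(\theta)}{\lambda\varphi_\lambda(\theta)}\right].$$

For bad $h$, let $U_h=0$. In both cases let $W_h=\hat b_h-b_h-U_h$.

**Lemma 3** *For every $h$ and $v$,*

$$\mathbb E|\hat b_h(v)-b_h(v)|\lesssim\Psi(h)/\sqrt k,\qquad \mathbb E\|W_h\|_2^2\lesssim h\Psi(h)^2/k^2.$$

**Proof.** Fix $|\theta|\le1/h$ and condition on the pilot counters. If $h$ is good, then $\varphi_\lambda(\theta)\ge e^{-84}$ by (6), and $\lambda^{-1}\le32\Psi(h)$. Put $\Delta=\hat\varphi_\lambda(\theta)-\varphi_\lambda(\theta)$. Since $\varphi_\lambda(\theta)$ is a constant distance above the truncation level, Taylor's formula gives

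$$\hat\psi_h(\theta)-\psi(\theta)=-\frac{\Delta}{\lambda\varphi_\lambda(\theta)}+O(\Psi(h)\Delta^2).$$

The variable $\Delta$ is a centered average of $k$ independent bounded variables. Hence $\mathbb E\Delta^2\lesssim1/k$ and $\mathbb E\Delta^4\lesssim1/k^2$.

If $h$ is bad, then $|\hat\psi_h-\psi|\lesssim\lambda_h^{-1}+\Psi(h)$, and Lemma 1 applies.

Altogether, $\mathbb E|\hat\psi_h-\psi|\lesssim\Psi(h)/\sqrt k$, and the remainder defining $W_h$ has second moment $O(\Psi(h)^2/k^2)$. The first claim follows from $\int|\chi(h\theta)/\theta|\,d\theta\lesssim1$. The second follows from Plancherel's identity and $\int|\chi(h\theta)/\theta|^2d\theta\lesssim h$. $\square$

The key step is to show that only a small part of the linear error lies far from the origin.

**Lemma 4** *Condition on the pilot counters. If $h\le V$ and $h$ is good, then*

$$\mathbb E\int_{I_V}U_h^2\lesssim\frac{h\Psi(V)}{\lambda_hk}.$$

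**Proof.** Write $\lambda=\lambda_h$ and $g=\mathcal F^{-1}[2\mathrm i\,\chi(h\theta)/(\theta\varphi_\lambda(\theta))]$. Then $-\lambda U_h(v)$ is the centered average of $k$ independent copies of $(g(v-x)+g(v+x))/2$, where $x$ is a counter of rate $\lambda$. By the symmetry of $x$,

$$\mathbb EU_h(v)^2\le\frac{\mathbb E\,g(v-x)^2}{\lambda^2k}. \tag{7}$$

Split $\psi=\psi_0+\psi_1$ according to whether $a_i\le h$ or $a_i>h$. The measure $\nu=\frac\lambda2\sum_{a_i>h}(\delta_{a_i}+\delta_{-a_i})$ has mass $\Lambda\le42$. The function $e^{\lambda\psi_1}$ is the Fourier transform of the signed measure

$$\mu=e^\Lambda\sum_{r\ge0}(-1)^r\nu^{*r}/r!.$$

Let $x'$ be an independent counter of rate $\lambda$ formed from the coordinates with $a_i>h$ only. Its law is $e^{-\Lambda}\sum_r\nu^{*r}/r!$, so $|\mu|\le e^{2\Lambda}\operatorname{Law}(x')$.

We have $g=g_0*\mu$, where $\mathcal Fg_0=2\mathrm i\,\chi(h\theta)e^{\lambda\psi_0(\theta)}/\theta$. By the Cauchy–Schwarz inequality,

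$$g(w)^2\lesssim\mathbb E\,g_0(w-x')^2.$$

For $|\theta|\le1/h$ we have $\lambda\psi_0(\theta)\le21$ and $|\lambda\psi_0'(\theta)|\le42h$. Thus $\mathcal Fg_0=O(h)$ and $(\mathcal Fg_0)'=O(h^2)$, on a support of length at most $2/h$. Plancherel's identity gives

$$\int g_0(u)^2du\lesssim h,\qquad\int u^2g_0(u)^2du\lesssim h^3.$$

If $u+x+x'\ge V$, then $|u|\ge V/2$, or one of $|x|,|x'|$ exceeds $V/4$. By Lemma 1 and (6), the latter event has probability $O(\lambda\Psi(V))$. Therefore

$$\int_{I_V}\mathbb E\,g(v-x)^2dv\lesssim\mathbb E\int g_0(u)^2\,\mathbf 1\{u+x+x'\ge V\}\,du\lesssim\frac{h^3}{V^2}+h\lambda\Psi(V).$$

Finally, $(h/V)^2\le\Psi(V)/\Psi(h)\le32\lambda\Psi(V)$. Substituting in (7) proves the lemma. $\square$

### 3.3 Summing the Errors

Lemma 2 handles the bias. Three contributions to (5) remain.

**Bands with $h>V$.** By Lemma 3, their expected contribution is at most a constant times

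$$\sum_h\sum_{V<h}(V/h)^\alpha\,\frac{m(h)}{\sqrt k}\lesssim\frac F{\sqrt k}\le\eta F.$$

**Remainders with $\eta V\le h\le V$.** Use $\int_{I_V}|W_h|\le\sqrt V\|W_h\|_2$ and Lemma 3. The contribution is at most a constant times

$$\sum_h\sum_{h\le V\le h/\eta}(V/h)^{\alpha-1/2}\,\frac{m(h)}k\lesssim\frac{\eta^{-\alpha}F}k\le\eta F.$$

**Linear terms with $\eta V\le h\le V$.** Fix $V$, condition on the pilot counters, and group the good $h$ by their rate.

Within a group of rate $\lambda$, the bounds of Lemma 4 are geometric in $h$. Let $h'$ be the largest member. By Minkowski's inequality, the sum of the group has expected squared $L_2(I_V)$ norm

$$O\big(h'\Psi(V)/(\lambda k)\big)=O\big(h'\Psi(h')\Psi(V)/k\big).$$

Different groups are centered and use independent counters, so their second moments add. Hence

$$V^{\alpha-1}\,\mathbb E\int_{I_V}\Big|\sum_{\eta V\le h\le V}U_h\Big|\lesssim\Big(\frac{m(V)}k\sum_{\eta V\le h\le V}(V/h)^{\alpha-1}m(h)\Big)^{1/2}.$$

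Sum over $V$, and apply the Cauchy–Schwarz inequality and (6). The total is at most a constant times

$$F\Big(\frac1k\sum_{t=0}^{\log_2(1/\eta)}2^{t(\alpha-1)}\Big)^{1/2}\le\eta F,$$

by (3). This proves (5) for independent coefficients.

### 3.4 Storage and Random Numbers

We use Nisan's theorem [15]. For every constant $C$, a seed of $O(\log^2D)$ bits generates $D^C$ bits that fool every read-once branching program of width $D^C$ to within $D^{-C}$.

Generate each coefficient from $O(\log D)$ bits, truncated to polynomial size, with an inverse-polynomial error in total variation as small as we wish. Give each $j\le2k$ an independent seed, which supplies the coefficients for **all rates**, in order of the coordinate $i$.

By linearity, any two counters with the same $j$ can be computed by reading these bits once, with $O(\log D)$ bits of memory. This is the reordering argument of [8]. The pair takes polynomially many values. So for any prescribed constant $C'$, we can ensure that the joint law of all counters at any two rates is within $D^{-C'}$ of the ideal law in total variation. Pilot and main counters remain exactly independent.

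This is enough for the analysis. The probability bounds in Lemma 1 each involve one rate. Given the pilot counters, Lemmas 3 and 4 each involve one rate, and the second moment in Section 3.3 expands into terms involving at most two. All integrands are polynomially bounded. For large $C'$, the bound (5) therefore increases by at most $\eta\le\eta F$.

There are $O(k\log D)$ counters of $O(\log D)$ bits and $2k$ seeds of $O(\log^2D)$ bits. This proves Theorem 1(a). $\square$

### 3.5 Comparing Two Streams

The origin-destination problem of [19], which motivates [13], has the following form. Two nodes see $A=C+R$ and $A'=C+R'$, where $C,R,R'$ have disjoint supports. The vector $C$ is their common traffic.

**Corollary 1** *Suppose the two nodes run the sketch of Theorem 1(a) with shared seeds. Their sketches yield $B$ with $d_\alpha(C,B)\le\epsilon\,(F_{(\alpha)}(A)+F_{(\alpha)}(A'))$, with probability at least $2/3$.*

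**Proof.** Subtracting the sketches gives a sketch of $A-A'$. As with the moment identity in [19], we have $N_C=(N_A+N_{A'}-N_{A-A'})/2$. Apply (5) to the three terms, round as in Step 4, and use Markov's inequality. $\square$

## 4 The Lower Bound

Alice inserts random numbers and sends the memory state to Bob, who makes one more update to each coordinate. We hide information about the final frequencies in a weak correlation between their inputs. The same coordinates conceal this correlation at many resolutions at once.

### 4.1 The Hard Distribution

Let $P=\lfloor(\log_2D)/10\rfloor$. Use $P$ blocks, each of $n=\lfloor D/P\rfloor$ coordinates. A *scale* is an integer $j\in(P,3P]$, and it is *active* if $j>2P$. Let $\pi$ be the distribution on scales with $\pi_j$ proportional to $2^{-\alpha j}$.

**The hidden functions.** An integer $1\le T\le P/2$ will be chosen later. Put $\delta=2^{-T-5}$, and define the set of *depths* by

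$$\mathcal T=\begin{cases}\{0\},&\alpha<1,\\ \{0,3,6,\dots\}\cap[0,T],&\alpha=1,\\ \{T\},&\alpha>1.\end{cases}$$

Let $\gamma_t=2^{t+3}\delta$, so that $\sum_{t\in\mathcal T}\gamma_t\le1/2$.

For every active $j$, every $t\in\mathcal T$, and every dyadic cell $I\subset[0,1)$ of length $2^{-t}$, draw an independent fair sign $\xi_{j,t,I}$. For $u\in I$ with binary digits $u^{(1)},u^{(2)},\dots$, set

$$y_{j,t}(u)=\xi_{j,t,I}\,(-1)^{u^{(t+1)}+u^{(t+2)}+u^{(t+3)}}.$$

Define

$$G_j(w)=\sum_{t\in\mathcal T}\gamma_t\int_0^wy_{j,t}(u)\,du.$$

On a cell $I$, the depth-$t$ term consists of four tents of height $\delta$ with signs $\xi_{j,t,I}\cdot(+,-,-,+)$. This piece has mean square $\delta^2/3$ on $I$. It has mean zero and is symmetric about the midpoint of $I$, so it is orthogonal to affine functions on $I$. It is also affine on each cell of length $2^{-t-3}$. Consequently, **the pieces belonging to different pairs $(t,I)$ are orthogonal** in $L_2[0,1]$.

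**The inputs.** For every coordinate, independently draw $z_i$ uniformly from $[0,2^{3P})$ and draw a scale $j_i\sim\pi$. Write

$$z_i=2^{j_i}(q_i+u_i),\qquad q_i\in\mathbb Z,\quad u_i\in[0,1).$$

Let $J=(j_i,q_i)_i$. Choose a target block $e_*$ uniformly from $\{1,\dots,P\}$.

Each coordinate of the target block independently receives *type* $t\in\mathcal T$ with probability $\gamma_t$, and otherwise has no type. If coordinate $i$ has type $t$ and an active scale, put $\tau_i=y_{j_i,t}(u_i)$. All other $\tau_i$, in every block, are independent fair signs.

Alice receives $z$. Bob receives $e_*$, $J$, $\tau$, and the values $z_i$ in blocks above $e_*$. Neither is given the types or the hidden signs.

**The stream.** Alice inserts $2^e\lfloor z_i\rfloor$ at each coordinate $i$ of block $e$. Bob erases the blocks above $e_*$. In each block $e\le e_*$, he adds $2^{e+j_i}(2-q_i)$ if $\tau_i=1$, and $2^{e+j_i}(3-q_i)$ otherwise.

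There are at most $2D$ updates, and all entries stay in $[0,2^{4P+2}]\subset[0,D]$. Without the rounding of $z_i$, the surviving entries would be

$$A^\circ[i]=\begin{cases}2^{e+j_i}(2+u_i),&\tau_i=1,\\ 2^{e+j_i}(3+u_i),&\tau_i=-1.\end{cases}$$

The actual final vector satisfies $(1-2^{-P})A^\circ\le A\le A^\circ$.

### 4.2 What Bob Can Learn

We use two standard facts. Let $Y_1,Y_2,\dots$ be finitely many independent fair signs, and let $\Pi$ be any random variable.

- **Strong data processing** [1]. Suppose $\tau$ is obtained from $Y$ by flipping coordinates independently of each other and of $(Y,\Pi)$, with $\mathbb E\tau_iY_i=\gamma$. Then $I(\Pi;\tau)\le\gamma^2I(\Pi;Y)$.
- **Random subsets.** Suppose $\Gamma$ is independent of $(Y,\Pi)$ and contains each index with probability at most $q$. Then $I(\Pi;Y_\Gamma\mid\Gamma)\le q\,I(\Pi;Y)$. Indeed, for each fixed $\Gamma$ the information is at most $\sum_{i\in\Gamma}I(\Pi;Y_i\mid Y_{<i})$.

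**Lemma 5** *Let Alice's message $\Pi$ be a function of $z$ with at most $s$ bits, and let $\mathcal V$ consist of $\Pi$ and Bob's input. For $t\in\mathcal T$, the collection $\xi_t$ of all signs of depth $t$ satisfies*

$$I(\xi_t;\mathcal V)\le4\gamma_t^2\,2^{-\alpha t}\,s/P.$$

**Proof.** Write $z^e$ for block $e$ of $z$, and put $s_e=I(\Pi;z^e\mid z^{>e},J)$. The chain rule gives $\sum_es_e\le s$. Since $e_*$ is uniform and independent of $\xi_t$, it suffices to condition on $e_*=e$ and prove the bound $4\gamma_t^22^{-\alpha t}s_e$.

*Step 1: remove the other depths.* Let $Z$ be the set of target coordinates whose type lies in $\mathcal T\setminus\{t\}$. Let $\mathcal C$ consist of

- $z^{>e}$ and $J$;
- the set $Z$, with the types and values $z_i$ of its members;
- all hidden signs of depths other than $t$.

The pair $(\mathcal C,z)$ is independent of $\xi_t$. The types and hidden signs are independent of $(z,J)$, and revealing part of $z^e$ can only decrease the remaining information about $z^e$. Hence

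$$I(\Pi;z^e\mid\mathcal C)\le s_e. \tag{8}$$

Let $\Gamma$ be the set of target coordinates outside $Z$ that have active scales. The view $\mathcal V$ is a function of $(\mathcal C,\Pi,\tau_\Gamma)$ and independent coins.

Given $(\mathcal C,\xi_t)$, the signs $Y_i=y_{j_i,t}(u_i)$ for $i\in\Gamma$ are independent and fair. The vector $\tau_\Gamma$ is a noisy copy of $Y_\Gamma$ with correlation $\gamma_t/(1-\sum_{t'\ne t}\gamma_{t'})\le2\gamma_t$. In particular, it is uniform given $(\mathcal C,\xi_t)$. Therefore

$$\begin{aligned}I(\xi_t;\mathcal V)&\le I(\xi_t;\tau_\Gamma\mid\mathcal C,\Pi)\le I(\xi_t,\Pi;\tau_\Gamma\mid\mathcal C)\\&=I(\Pi;\tau_\Gamma\mid\mathcal C,\xi_t)\le4\gamma_t^2\,I(\Pi;Y_\Gamma\mid\mathcal C,\xi_t).\end{aligned} \tag{9}$$

*Step 2: pass to binary digits.* Let $\beta_l$ be the vector of digits of weight $2^l$ in block $e$, and let $\Gamma_l=\{i\in\Gamma:j_i=l+t+3\}$.

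Given $(\mathcal C,\xi_t,\beta_{>l})$, the vector $Y_{\Gamma_l}$ is uniform and is a bijective function of $\beta_l(\Gamma_l)$. The same data determine $Y_{\Gamma_{l'}}$ for all $l'>l$. The chain rule, in decreasing order of $l$, gives

$$I(\Pi;Y_\Gamma\mid\mathcal C,\xi_t)\le\sum_lI(\Pi;\beta_l(\Gamma_l)\mid\mathcal C,\beta_{>l}). \tag{10}$$

We dropped $\xi_t$ on the right by independence. Only $l\ge P$ occurs, because $t\le P/2$ and $P$ is large.

*Step 3: Alice does not know the scales.* The digits in $\beta_l$ not determined by $\mathcal C$ are those indexed by $S_l=\{i\notin Z:j_i>l\}$.

For $i\in S_l$, the quotient $q_i$ is determined by $j_i$ and $\beta_{>l}$. We may therefore rewrite $(\mathcal C,\beta_{>l})$ as $(\mathcal C',(j_i)_{i\in S_l})$. Here $\mathcal C'$ records $S_l$ and all of $(\mathcal C,\beta_{>l})$ except the pairs $(j_i,q_i)$ with $i\in S_l$.

Given $\mathcal C'$, the digits $\beta_l(S_l)$ are independent and fair. The scales of the members of $S_l$ have law $\pi(\,\cdot\mid j>l)$ and are independent of $(z,\Pi)$. Each member of $S_l$ lies in $\Gamma_l$ with probability at most $\pi_{l+t+3}/\pi_{l+1}\le2^{-\alpha t}$. By the random subset inequality, the $l$-th term of (10) is at most

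$$2^{-\alpha t}I(\Pi;\beta_l(S_l)\mid\mathcal C')=2^{-\alpha t}I(\Pi;\beta_l\mid\mathcal C,\beta_{>l}).$$

By the chain rule and (8), these terms sum to at most $2^{-\alpha t}s_e$. Combining this with (9) proves the lemma. $\square$

Put $\sigma=\delta\sqrt{|\mathcal T|}$, and let $[f]$ denote $f$ clipped to $[-8\sigma,8\sigma]$. In the rest of this section, $L_p$ norms average over the random instance, a uniform active scale $j$, and a uniform $w\in[0,1]$.

**Lemma 6** *There is an absolute constant $c>0$ such that, if*

$$s\le c\,P^2\delta^{-2}\min_{t\in\mathcal T}2^{(\alpha-1)t}, \tag{11}$$

*then every estimate $\hat G$ computed from $\mathcal V$ satisfies $\|[\hat G]-[G]\|_1\ge\sigma/256$.*

**Proof.** There are $P2^t$ independent signs of depth $t$, so their individual informations with $\mathcal V$ sum to at most $I(\xi_t;\mathcal V)$. By Pinsker's inequality and Lemma 5, the average of $\mathbb E(\mathbb E[\xi\mid\mathcal V])^2$ over these signs is

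$$O\big(\delta^22^{(1-\alpha)t}s/P^2\big).$$

Under (11) this is at most $1/4$. Orthogonality now gives $\|G\|_2^2=\sigma^2/3$ and $\|\mathbb E[G\mid\mathcal V]\|_2^2\le\sigma^2/12$. Every function computed from $\mathcal V$, including $[\hat G]$, is thus at $L_2$ distance at least $\sigma/2$ from $G$.

For fixed $(j,w)$, the value $G_j(w)$ is a sum of $|\mathcal T|$ independent signs with coefficients at most $\delta$ in absolute value. So $\|G\|_4^4\le3\sigma^4$, and

$$\|G-[G]\|_2\le\|G\|_4^2/(8\sigma)\le\sigma/4.$$

It follows that $\|[\hat G]-[G]\|_2\ge\sigma/4$. This difference is bounded by $16\sigma$, so its $L_1$ norm is at least $\sigma/256$. $\square$

### 4.3 Proof of Theorem 1(b)

Run a constant number of copies of the algorithm, and select the output with the smallest median $d_\alpha$-distance to the outputs. This gives error at most $3\epsilon F_{(\alpha)}$ with failure probability at most $10^{-4}$. Fix the random bits so that this failure bound holds under the hard distribution. The memory state after Alice's updates is a message $\Pi$ as in Lemma 5.

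We show how Bob estimates $G$. Let $\bar N=\mathbb E[N_{A^\circ}\mid e_*,\xi]$. Let $\bar N_0$ be the corresponding function when all $\tau_i$ are independent fair signs. It depends only on $e_*$, so Bob knows it.

A target coordinate of active scale $j$ has

$$\Pr(\tau_i=1,\ u_i\le w\mid j_i=j,\ \xi)=(w+G_j(w))/2.$$

Target coordinates of different scales occupy disjoint ranges of values. Thus, at $v=2^{e_*+j}(2+w)$,

$$\bar N(v)=\bar N_0(v)-n\pi_jG_j(w)/2.$$

From the output $B$, Bob forms $\hat G_j(w)=2(\bar N_0(v)-N_B(v))/(n\pi_j)$. The quantity $Q=Pn\pi_j2^{\alpha(e_*+j)}$ does not depend on $j$. A change of variables gives

$$\frac1P\sum_{j\text{ active}}\int_0^1|\hat G_j-G_j|\,dw\lesssim\frac1Q\int_0^\infty|N_B-\bar N|\,\alpha v^{\alpha-1}dv. \tag{12}$$

The expected masses of the blocks grow geometrically, so $\mathbb E[F_{(\alpha)}(A^\circ)\mid e_*,\xi]\lesssim Q$. When the algorithm succeeds,

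$$d_\alpha(B,A^\circ)\le d_\alpha(B,A)+d_\alpha(A,A^\circ)\lesssim(\epsilon+2^{-P})F_{(\alpha)}(A^\circ).$$

Given $(e_*,\xi)$, the coordinates of $A^\circ$ are independent, so $\operatorname{Var}N_{A^\circ}(v)\le\bar N(v)$. By the Cauchy–Schwarz inequality, with the same conditioning,

$$\mathbb E\int|N_{A^\circ}-\bar N|\,\alpha v^{\alpha-1}dv\lesssim\big(Q\,2^{\alpha(e_*+3P)}\big)^{1/2}\lesssim2^{-P}Q.$$

The last step uses $Q\gtrsim n2^{\alpha(e_*+P)}$, $n\ge2^{9P}$ and $\alpha<2$.

Clipping does not increase distances, and it bounds the error by $16\sigma$ when the algorithm fails. So (12) yields

$$\|[\hat G]-[G]\|_1\le C(\epsilon+2^{-P})+16\cdot10^{-4}\sigma \tag{13}$$

for some $C=C(\alpha)\ge1$.

Choose $T$ to be the largest integer for which $\sigma\ge1024C\epsilon$. If $D^{-1/30}\le\epsilon\le\epsilon_0$ and $\epsilon_0$ is small enough, then $1\le T\le P/2$, $2^{-P}\le\epsilon$, and $\sigma=\Theta(\epsilon)$. The right side of (13) is then less than $\sigma/256$. By Lemma 6, (11) must fail. There are three cases.

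- If $\alpha<1$, then $\delta=\Theta(\epsilon)$, and $s=\Omega(P^2\epsilon^{-2})$.
- If $\alpha=1$, then $\delta^{-2}=\Theta(\epsilon^{-2}\log(1/\epsilon))$, and $s=\Omega(P^2\epsilon^{-2}\log(1/\epsilon))$.
- If $\alpha>1$, then $\delta=\Theta(\epsilon)$ and $2^T=\Theta(1/\epsilon)$, and $s=\Omega(P^2\epsilon^{-1-\alpha})$.

Since $P=\Theta(\log D)$, the theorem follows. $\square$

## 5 Quantiles from Correlated Projections

We now prove Theorem 2. As in [13], several heavy-tailed projections share their random numbers. When one coordinate dominates, the ratios of the projections reveal the size of its random multiplier. We can then recover its frequency without learning its index.

### 5.1 The Estimator

In this section $F=F_{(1)}$, $\eta$ is a sufficiently small constant multiple of $\epsilon$, and $L=\eta^{-3}$. By [11], $O(\eta^{-2}\log D)$ bits give an estimate $\hat F\in(1\pm\eta)F$ with probability at least $0.9$. Condition on this event.

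One *trial* uses 3-wise independent pairs $(u_i,s_i)$, each uniform on $\{1/U,2/U,\dots,1\}\times\{\pm1\}$. Here $U$ is the least power of two above $2LDM/\eta$. The seed has $O(\log D)$ bits.

Give $u$ the label $\ell(u)=\lfloor\eta^{-1}\log(1/u)\rfloor$. There are $O(\log D)$ labels. By Hoeffding's inequality and a union bound, for some $b=O(\log\log D)$ there are unit vectors $c_\ell\in\{\pm b^{-1/2}\}^b$ with $|\langle c_\ell,c_{\ell'}\rangle|\le1/2$ whenever $\ell\ne\ell'$. Fix them, and maintain

$$X=\sum_i\frac{s_iA[i]}{u_i}\,c_{\ell(u_i)}\in\mathbb R^b.$$

The trial *accepts* if $\|X\|_2\ge L\hat F$. It then finds the label $\ell$ maximizing $|\langle X,c_\ell\rangle|$ and reports

$$\eta\ell+\log(\hat F/\|X\|_2).$$

Run $O(L/\eta^2)$ independent trials, and let $\hat\Phi$ be the empirical distribution function of the reports. Rounding the coefficients to $O(\log D)$ bits causes a negligible error. The total space is $O(\log D\log\log D)$ bits.

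### 5.2 Theoretical Analysis

**Upper bound.** Write $X/F=\sum_iv_i$, where $v_i$ is the term of coordinate $i$ and has norm $z_i=p_i/u_i$. For every $y>0$,

$$\Pr(z_i>y)\le p_i/y,\qquad\mathbb E[z_i^2\,\mathbf 1\{z_i\le y\}]\le2p_iy.$$

We exclude two events.

The first is that all $z_i\le\eta L$ but $\|X\|_2/F\ge L/2$. The truncated terms are centered and pairwise independent. By Chebyshev's inequality, this event has probability at most $8\eta/L$.

The second is that some $z_i>\eta L$, and either another $z_{i'}>\eta L$ or $\|X/F-v_i\|_2\ge\eta L$. Given $(u_i,s_i)$, the other terms remain pairwise independent. A union bound and Chebyshev's inequality bound the probability by

$$\sum_i\frac{p_i}{\eta L}\cdot\frac3{\eta L}=\frac{3\eta}L.$$

Outside these events, acceptance implies that a unique $i$ has $z_i>\eta L$. This index satisfies $\|X/F-v_i\|_2<\eta L$ and $z_i\ge(1-2\eta)L$. Its label is decoded correctly, and the report is $\log(1/p_i)+O(\eta)$. Conversely, $z_i\ge(1+2\eta)L$ implies acceptance.

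For $L/2\le y\le2L$, the choice of $U$ gives $\Pr(z_i\ge y)=(1\pm\eta)p_i/y$. So for every set $S$ of indices, a trial avoids both events and accepts with an index in $S$ with probability

$$\frac{\sum_{i\in S}p_i+O(\eta)}{L}.$$

The law of an accepted report therefore satisfies (2) with $O(\eta)$ in place of $\epsilon$. With a large enough constant in the number of trials, Chernoff's bound gives $\Omega(\eta^{-2})$ reports. The Dvoretzky–Kiefer–Wolfowitz inequality then gives (2) for $\hat\Phi$, with overall probability at least $2/3$.

**Lower bound.** Let $P=\lfloor(\log_2D)/10\rfloor$. Alice holds independent uniform symbols $q_1,\dots,q_P\in\{1,\dots,P\}$. In block $e$ she gives $4^{q_e}$ coordinates the value $16^e4^{P-q_e}$. The blocks fit in dimension $D$, and all values are at most $D$.

Bob knows $q_{e+1},\dots,q_P$ and erases those blocks. Block $e$ now carries at least $15/16$ of the mass. Its coordinates have a common surprisal within $\log(16/15)$ of $q_e\log4$. If (2) holds with $\epsilon\le1/4$, the median of $\hat\Phi$ is within $1/4$ of that surprisal, so it determines $q_e$.

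Fano's inequality, conditioned on the algorithm's random bits, shows that the memory state $\Pi$ satisfies

$$I(\Pi;q_e\mid q_{>e})\ge\tfrac23\log_2P-1.$$

Summing over $e$ gives $\Omega(P\log P)$ bits. $\square$

## 6 Conclusion

For $D^{-1/30}\le\epsilon\le\epsilon_0$ and constant success probability, recovering the sorted frequencies of a turnstile stream with relative $\ell_1$ error $\epsilon$ takes $\Theta(\epsilon^{-2}\log(1/\epsilon)\log^2D)$ bits. Negative entries do not change this order, so the same storage suffices for the difference of two streams. The corresponding problem is settled for every fixed $0<\alpha<2$, with $\alpha=1$ as the critical exponent.

Our results concern space. We have not optimized constants or running time, and we report no experiments. The endpoint $\alpha=2$ and the optimal dependence on $\epsilon$ in Theorem 2 are not determined here.
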